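# A Dichotomy of Losses under Missingness Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

When a deployment site records covariates more completely than the site that supplied the labels, the labeled target distribution is still identified, and least squares can be adapted in closed form (Zhou, Balakrishnan and Lipton, 2023). We determine how far this extends to other losses. Let $\theta<1$ be the target's odds of missingness divided by the source's. For linear predictors and convex losses, allowing factors polynomial in the dimension, we prove that: (i) the minimax squared error has only two possible polynomial rates, $n^{-1}$ and $n^{-\theta}$; (ii) the first occurs exactly when the label-dependent part of the loss is an entire function of slow growth; (iii) logistic regression has the first rate, while probit regression, support vector machines, quantile regression and Huber regression have the second, even with known missingness rates and unlimited unlabeled data; and (iv) an explicit correction attains $n^{-\theta}$ without knowing $\theta$, which is not identifiable. The same dichotomy governs the evaluation of a given predictor.

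## 1 Introduction

Consider a hospital whose old record system omitted half of all true findings and whose new system omits one in five. An omitted finding looks exactly like a negative one. Outcomes are available only for patients in the old system, and an analyst must fit a linear risk score for the new one. She could use logistic or probit regression, two methods that are usually regarded as interchangeable.

Here they are not. With $n$ records from each system, she can estimate the best logistic coefficients with squared error about $n^{-1}$. For the best probit coefficients, no method beats $n^{-1/4}$ in the worst case, even when the dimension is only $n^{o(1)}$. Even if she chooses logistic regression, she cannot estimate the error rate of a given classifier with squared error better than $n^{-1/4}$.

This is an instance of domain adaptation under missingness shift (DAMS) with underreporting completely at random (UCAR), introduced by Zhou et al. (2023). They identify the labeled target distribution and give two adjustments. The first masks additional source entries. It works for every loss, but only if the target has more missingness. The second works for shifts in either direction, but only for least squares. This leaves open what is possible for other losses when reporting improves.

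We answer this question for linear predictors. Every loss falls into one of two classes, separated by an explicit analytic condition. In the first class, $n$ source labels are as good as $n$ target labels at the level of exponents. In the second they are worth $n^\theta$ target labels, where $\theta$ is the odds ratio of the missingness rates. Ordinary smoothness does not help: the real-analytic probit loss has the same exponent as the discontinuous zero–one loss.

## 2 Related Work

Zhou et al. (2023) prove identification and consistency, and bound the error in the estimated relative missingness. They give no minimax lower bounds. Moment corrections for least squares with missing covariates also appear in Loh and Wainwright (2012), and Risebrow and Berrett (2026) obtain minimax rates with unlabeled data. Beyond least squares, Choudhury et al. (2026) obtain parametric rates and matching lower bounds for logistic regression with missing covariates. They observe the missingness indicators and assume that the clean model is correctly specified. We assume neither, and we seek the best predictor for a corrupted target.

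The closest mathematical work concerns lossy population recovery (Moitra and Saks, 2013; De et al., 2017; Polyanskiy et al., 2017). At erasure rate $m>1/2$, Polyanskiy et al. show that the probability of one binary string can be estimated with squared error $n^{-(1-m)/m}$, up to logarithms, and no better. This is our exponent when the target missingness is $1/2$, where the mean target parity equals $P(X=0)$. Our upper bound uses their Möbius map between a disk and a half-plane, applied to each coordinate. Our lower bound needs a different construction, since it must apply to a prescribed loss, at coefficients of bounded norm, with the covariate law known.

Two further ideas are borrowed. Patrini et al. (2016) exploit losses that split into a label-free term and a linear term, which explains the logistic case below. In additive measurement error models, entire functions admit unbiased corrections (Stefanski, 1989), oscillating perturbations give lower bounds (Fan, 1991), and ratios of Fourier decay constants appear as exponents in upper bounds (Butucea and Taupin, 2008). To our knowledge, neither a necessary and sufficient condition on the loss nor the minimax exponents below were known for missingness shift.

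## 3 Problem Setup

**DAMS with UCAR.** Clean data $(X,Y)\in[-1,1]^d\times\mathcal Y$ have the same law in both domains. In domain $e\in\{s,t\}$ we see $\widetilde X^e=X\odot\xi^e$. The unobserved masks $\xi^e_j\sim\text{Bernoulli}(1-m^e_j)$ are independent of each other and of $(X,Y)$. The learner receives $n\ge2$ labeled source records and $n$ unlabeled target records.

Fix $0\le\underline m<\overline m<1$. The unknown rates are *admissible* if, for every $j$, we have $m^s_j<1$ and either $m^t_j\ge m^s_j$ or $\underline m\le m^t_j<m^s_j\le\overline m$. Put

$$\theta=\frac{\underline m/(1-\underline m)}{\overline m/(1-\overline m)},\qquad \lambda=\frac{1-\underline m}{1-\overline m},\qquad \lambda_j=\frac{1-m^t_j}{1-m^s_j}\le\lambda .$$

In the notation of Zhou et al., $\lambda_j=1-r_j^{s\to t}$. The target risk under a measurable loss $\ell(u,y)$ is $\mathcal L(\beta)=\mathbb E\,\ell(\beta\cdot\widetilde X^t,Y)$. Let $\mathbb B=\{\beta:\|\beta\|_2\le B\}$. We consider two tasks.

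**Fitting.** Assume that $\ell(\cdot,y)$ is convex, with right derivative $\ell'$, and that $|\ell(u,y)|\le C(1+|u|)^k$. Convexity then gives the same growth bound for $\ell'$. Assume also that labels can push a prediction in both directions: for some $c_0>0$ and label distributions $\nu_\pm$, the averages $\ell_\pm(u)=\int\ell(u,y)\,\nu_\pm(dy)$ satisfy

$$\ell_+'\le-c_0\quad\text{and}\quad\ell_-'\ge c_0\quad\text{on }[-c_0,c_0].\tag{1}$$

For a known ridge penalty $\kappa\in[0,1]$, let $R(\beta)=\mathcal L(\beta)+\frac\kappa2\|\beta\|^2$. For $\mu\in(0,1]$, consider all instances in which $R$ has a minimizer $\beta_*^t\in\mathbb B$ and

$$R(\beta)-R(\beta_*^t)\ge\tfrac\mu2\|\beta-\beta_*^t\|^2\qquad(\beta\in\mathbb B).\tag{2}$$

Let $\mathcal M_n$ be the minimax value of $\mathbb E\|\widehat\beta-\beta^t_*\|^2$ over these instances.

**Evaluation.** Assume that $\ell(\cdot,y)$ is right-continuous, and that $|\ell(0,y)|$ plus its total variation on $[-r,r]$ is at most $C(1+r)^k$. Assume that $X$ is binary. Given $\beta\in\mathbb B$, the learner must estimate $\mathcal L(\beta)$. Now $\mathcal M_n$ denotes the minimax mean squared error for the worst $\beta$, and we set $\mu=1$.

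In fixed dimension, the identification formula of Zhou et al. gives unbiased risk estimates for every loss. However, its weights have total size up to $(2\lambda-1)^d$. We ask what can be achieved without an exponential dependence on $d$.

**Definition 1 (Adaptation exponent).** For either task, $\alpha^*(\ell)$ is the supremum of all $\alpha\in[0,1]$ with the following property. There is a $K$ such that, for every $B$ and some $C_B$,
$$\mathcal M_n\le C_B\,(d/\mu)^K\,n^{-\alpha}\qquad\text{for all }n,d,\mu.$$

An oracle with $n$ labeled target records has exponent $1$ for every loss (Appendix E). Unless stated otherwise, constants $c,C>0$ may depend on the loss, $B$, $\underline m$, $\overline m$ and other fixed parameters, but not on $n$ or $d$.

## 4 Cost of the Choice of Loss

Any part of the loss that does not involve the label can be averaged over the unlabeled target sample. What matters is therefore the family of *contrasts*
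$$\Delta_{y,y'}(u)=\ell(u,y)-\ell(u,y').$$

**Example 1 (Logistic regression).** For $y=\pm1$ we have $\log(1+e^{-yu})=\log(2\cosh\frac u2)-\frac{yu}2$, so the contrast is linear. Labels enter the risk only through $\mathbb E[Y\widetilde X^t_j]=\lambda_j\mathbb E[Y\widetilde X^s_j]$, the identity behind the least squares adjustment.

**Example 2 (Probit regression).** For $\ell(u,y)=-\log\Phi(yu)$, the contrast is $\log(\Phi(-u)/\Phi(u))$. It is analytic on the real line and nearly linear near zero, but it is singular at the complex zeros of $\Phi$.

**Definition 2 (Regular loss).** A loss is *regular* if every contrast extends to an entire function and there is a $k'$ such that, for every $\epsilon>0$,
$$|\Delta_{y,y'}(u+iw)|\le C_\epsilon(1+|u|)^{k'}e^{\epsilon w^2}\qquad(u,w\in\mathbb R;\ y,y'\in\mathcal Y).$$

**Theorem 4.1 (Dichotomy).** *For both fitting and evaluation,*
$$\alpha^*(\ell)=\begin{cases}1&\text{if }\ell\text{ is regular},\\ \theta&\text{otherwise}.\end{cases}$$
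*The lower bound uses binary covariates and the constant rates $m^s_j=\overline m$ and $m^t_j=\underline m$. It holds even if the learner is told these rates and the law of $X$.*

For the standard losses, the rate holds at every radius and along all sample sizes. For the quantile and Huber losses we take $\mathcal Y=[-1,1]$.

**Theorem 4.2 (Standard losses).** *Fix $B>0$, let $d=n^{o(1)}$, and take $\mu=d^{-2}$ for fitting. Then*
$$\mathcal M_n=n^{-\theta+o(1)}$$
*in each of the following cases:*

1. *fitting with the hinge, quantile or Huber loss, if $d\ge(\log n)^{21}$;*
2. *evaluation with the zero–one loss, if $d\ge(\log n)^{21}$;*
3. *fitting with the probit loss, if $\log d/\sqrt{\log n}\to\infty$.*

*The lower bounds for the probit, quantile and Huber losses hold with no ridge penalty.*

Both theorems follow from Sections 5 and 6 (proofs in Appendix F).

| Task and loss | Contrast | $\alpha^*$ |
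|---|---|---|
| Fit least squares or logistic regression | affine | $1$ |
| Fit probit regression | complex singularities | $\theta$ |
| Fit an SVM, or quantile or Huber regression | real breakpoints | $\theta$ |
| Evaluate the log loss of a logistic model | affine | $1$ |
| Evaluate its Brier score | complex poles | $\theta$ |
| Evaluate its error rate | jump | $\theta$ |

**Remark 1.** Relative missingness determines the target distribution, but not the exponent. The shifts $75\%\to60\%$, $50\%\to20\%$ and $37.5\%\to0\%$ all have $\lambda=1.6$. Their odds ratios are $1/2$, $1/4$ and $0$. In particular, for a fully reported target, an irregular loss has no polynomial rate in the sense of Definition 1.

**Remark 2.** Regular losses need not have polynomial contrasts. Convolving a uniformly Lipschitz loss with the density proportional to $(\sin(u/h)/u)^4$ preserves convexity and changes the loss by $O(h)$. The result is entire and bounded by $C_h(1+|u|)e^{4|w|/h}$, so it is regular.

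## 5 Lower Bound Results

In this section all source rates equal $\overline m$ and all target rates equal $\underline m$.

The construction uses a latent variable $\tau$ that slightly changes the prevalence of every feature. A target record locates $\tau$ with variance about $1$, and a source record locates it with variance about $1/\theta$. We let the label probability oscillate like $\cos(\omega\tau)$. The oscillation is damped by about $e^{-\omega^2/2}$ in the target and $e^{-\omega^2/(2\theta)}$ in the source. When the source amplitude is $n^{-1/2}$, the target amplitude is still $n^{-\theta/2}$. It remains to decide whether the loss responds to this oscillation.

Let $\mathcal G$ consist of the functions $g=\Delta_{y,y'}$ for evaluation, and of the functions $g(u)=u\,\Delta'_{y,y'}(u)$ for fitting. Each $g\in\mathcal G$ is right-continuous, and $|g(0)|$ plus its variation on $[-r,r]$ is at most $C(1+r)^{k+1}$. Define the windowed Fourier transform
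$$G_\sigma g(u,\zeta)=\mathbb E\big[g(u+N)e^{i\zeta N}\big],\qquad N\sim\mathcal N(0,\sigma^2).$$

**Lemma 5.1 (Hidden oscillation).** *Fix $\theta'>\theta$. There are $c_1,c_2>0$, depending only on $\underline m,\overline m,\theta'$, with the following property. Fix $b>0$ and let $d$ be sufficiently large. Suppose that $u\in\mathbb R$ and $\zeta\ge1$ satisfy*
$$\zeta(1+|u|)^{k+1}\le d^{1/40},\tag{3}$$
*and put $\sigma=c_1b$ and $\omega=c_2b\zeta$. Then there are $v\in\{\pm d^{-1/2}\}^d$ and a law of $(\tau,X)\in\mathbb R\times\{0,1\}^d$ such that*
$$\mathbb E\,\big|\mathbb E[e^{i\omega\tau}\mid\widetilde X^s]\big|^2\le Ce^{-\omega^2/\theta'},\tag{4}$$
*and, for all $g\in\mathcal G$ and $b'\in[b,b+1/d]$,*
$$\big|\mathbb E[e^{i\omega\tau}g(b'v\cdot\widetilde X^t)]\big|\ge e^{-\omega^2/2}\big(|G_\sigma g(u,\zeta)|-d^{-1/8}\big).\tag{5}$$

**Proposition 5.2.** *In the setting of Lemma 5.1, suppose that some $g\in\mathcal G$ satisfies*
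$$|G_\sigma g(u,\zeta)|\ge2d^{-1/8}.\tag{6}$$
*Let $B=2b$, and let $\mu=d^{-2}$ for fitting. Then*
$$\mathcal M_n\ge d^{-K_0}e^{-\omega^2}\qquad\text{whenever }n\le c\,e^{\omega^2/\theta'},$$
*where $K_0$ depends only on $k$. This holds even if the rates and the law of $X$ are known. For fitting we may take $\kappa=1/d$, or $\kappa=0$ if $\ell_\pm$ are strongly convex near zero.*

The proofs are in Appendices A and B. The next lemma shows that every irregular loss has enough high-frequency content to satisfy (6) (proof in Appendix C).

**Lemma 5.3.** *(a) If $\ell$ is not regular, there is an $M>0$ with the following property. For every $\sigma>0$, there are arbitrarily large $\zeta$ for which some $g\in\mathcal G$ and some $|u|\le e^{M\zeta^2}$ satisfy $|G_\sigma g(u,\zeta)|\ge e^{-M\zeta^2}$.*

*(b) In cases 1 and 2 of Theorem 4.2, there is a $g\in\mathcal G$ such that, for each $\sigma>0$, every interval $[\zeta_0,\zeta_0+C]$ with $\zeta_0$ large contains a $\zeta$ with $|G_\sigma g(0,\zeta)|\ge c\zeta^{-2}$. In case 3 the same holds with $e^{-C\zeta}$ in place of $c\zeta^{-2}$.*

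## 6 Estimation Results

**Correcting one frequency.** We first correct the functions $x_le^{i\gamma\cdot x}$, where $\gamma\in\mathbb R^d$, $l\in\{0,\dots,d\}$ and $x_0=1$. For complex $z$, define
$$\phi_j(f,z)=1-\frac{\lambda_j(1-f)}{1+\frac z2(\lambda_j-1)_+(1-f)},\qquad \Pi_{0,\gamma}(z;x)=\prod_{j=1}^d\phi_j(e^{i\gamma_jx_j},z).$$
For $l\ge1$, define $\Pi_{l,\gamma}$ by replacing the $l$th factor with $\lambda_lx_le^{i\gamma_lx_l}$.

At $z=0$ this correction is unbiased but can be large. On the line $\operatorname{Re}z=1$ it is bounded but biased. A contour integral of Carleman type trades one against the other. For $L\ge0$, let
$$\mathcal K^L_{l,\gamma}(x)=\frac1{2\pi i}\int_{\operatorname{Re}z=1}\Pi_{l,\gamma}(z;x)\,\frac{2e^{Lz}}{z(2-z)}\,dz.$$

**Lemma 6.1.** *Let $H(X)=\mathbb E[\widetilde X^t_le^{i\gamma\cdot\widetilde X^t}\mid X]$.*

*(a) We have $\mathbb E[\Pi_{l,\gamma}(0;\widetilde X^s)\mid X]=H(X)$ and $|\Pi_{l,\gamma}(0;x)|\le\lambda e^{\lambda^2\|\gamma\|^2/2}$.*

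*(b) If $\theta>0$ and $a=\theta/(1-\theta)$, then*
$$|\mathcal K^L_{l,\gamma}|\le\max(1,\lambda_1,\dots,\lambda_d)\,e^L,\qquad \big|\mathbb E[\mathcal K^L_{l,\gamma}(\widetilde X^s)\mid X]-H(X)\big|\le e^{-aL}/a.$$

**Correcting a loss.** Suppose that, on the covariate domain, a real function has an expansion
$$\Psi(x,y)=\int x_le^{i\gamma\cdot x}\,\varrho_y(dl,d\gamma),\qquad\sup_y\|\varrho_y\|\le V,\tag{7}$$
where the $\varrho_y$ are complex measures depending measurably on $y$ and $\|\cdot\|$ is the total variation norm. The following procedure estimates $\mathbb E\Psi(\widetilde X^t,Y)$. Its last step is the rule of Lepski (1991), which removes the need to know $\theta$. For $\delta\le1/2$, write $\iota=\log(dn/\delta)$ and $\varepsilon=C_0\sqrt{\iota/n}$, where $C_0$ is a large universal constant.

**Algorithm 1 (Adjustment for a general loss).**

1. Compute the frequencies $\widehat q^s_j,\widehat q^t_j$ of nonzero entries from half of the source sample and from the target sample. Set $\widehat\lambda_j=(\widehat q^t_j-\varepsilon)_+/(\widehat q^s_j+\varepsilon)$.
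2. For $L=0,\dots,\lceil\log n\rceil$, build $\mathcal K^L$ from the $\widehat\lambda_j$. Let $\widehat E_L$ be the average of $\operatorname{Re}\int\mathcal K^L_{l,\gamma}(\widetilde X^s)\,d\varrho_Y$ over the other half of the source sample.
3. Put $s_L=V\max(1,\widehat\lambda_1,\dots,\widehat\lambda_d)e^L\varepsilon$. Take the least $L$ such that $|\widehat E_L-\widehat E_{L'}|\le4s_{L'}$ for all $L'\ge L$. Return $\widehat E_L$, clipped to $[-V,V]$.

**Proposition 6.2.** *Each of the following holds with probability at least $1-\delta$, for a universal $C$.*

*(a) If $\theta>0$, the error of Algorithm 1 is at most $C\lambda V\big(d\sqrt{\iota/n}+\theta^{-1}(\iota/n)^{\theta/2}\big)$.*

*(b) If $\sup_y\int e^{\lambda^2\|\gamma\|^2/2}\,d|\varrho_y|\le V$, the average in Step 2 with $\Pi_{l,\gamma}(0;\cdot)$ in place of $\mathcal K^L_{l,\gamma}$ has error at most $C\lambda Vd\sqrt{\iota/n}$.*

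Lemma 6.1 and Proposition 6.2 are proved in Appendix D. Applying them to risks and risk differences gives the upper bounds (proof in Appendix E).

**Theorem 6.3.** *For either task, there is a $K$ depending only on the loss such that*
$$\mathcal M_n\le C(d\log n)^K\mu^{-2}\,n^{-\theta}.$$
*If the loss is regular, $n^{-\theta}$ can be replaced by $n^{-1}$.*

## 7 Discussion

The parametric exponent of the least squares adjustment extends exactly to the regular losses. For every other loss, improved reporting costs a power of the sample size. Neither more unlabeled data nor knowledge of the missingness rates removes this cost.

The lower bounds concern the best predictor in a class that may be misspecified. If the target is known to follow a probit model, the same coefficients minimize the risk of the loss $\int_0^u\Phi-u\mathbf 1\{y=1\}$, whose contrast is linear. When the choice of loss is only a matter of convenience, our results favor a regular one.

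The results are worst-case and asymptotic, and we report no experiments. We have not optimized the powers of $d$, and our fitting procedure searches over a net. The sharp dependence on dimension, efficient implementations, and the exponents under correlated masks are left open.

## Appendix A. Hiding an Oscillation from the Source

This appendix proves Lemma 5.1. All estimates are uniform in $u,\zeta,g$ and $b'$.

**Construction.** For $0<p<1-\underline m$, let $I=(1-p)/(\lambda-p)$. As $p\uparrow1-\underline m$, we have $I\to\underline m/(\lambda\overline m)=\theta$. Fix $p$ and $\eta>0$ with $I+2\eta\le\theta'$. Set
$$s_p=\sqrt{p(1-p)},\quad A=1+\eta,\quad c_1=s_p\sqrt{1+1/\eta},\quad c_2=As_p,$$
$$T=d^{1/20},\qquad \epsilon_d=T^3/\sqrt d=d^{-7/20}.$$
By (3), $\omega^2=O(T)$. Hence $e^{-cT^2}$ is negligible compared with $d^{-C}e^{-C\omega^2}$ for every fixed $C$.

Since $|u|\le d^{1/40}$, we can choose the signs of $v$ so that $bp\sum_jv_j=u+O(d^{-1/2})$. Let
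$$W(x)=\frac{v\cdot(x-p\mathbf 1)}{s_p},\qquad p(z)=\operatorname{expit}(\operatorname{logit}p+z/s_p).$$
The product law $\pi_\tau=\bigotimes_j\text{Bernoulli}(p(\tau v_j))$ satisfies $\pi_\tau=\pi_0e^{\tau W-\Lambda(\tau)}$. By Taylor expansion, $\Lambda$ is analytic on the complex disk $|\tau|\le2T$, and $\Lambda(\tau)=\tau^2/2+O(\epsilon_d)$ there.

Draw $\tau$ with density proportional to $e^{\Lambda(\tau)-A\tau^2/2}$ on $[-T,T]$. On this interval, the density is $1+O(\epsilon_d)$ times that of $\mathcal N(0,1/\eta)$. Given $\tau$, draw independent
$$X_j\sim\text{Bernoulli}\big(p(\tau v_j)/(1-\underline m)\big).$$
These probabilities are below one for large $d$. Given $\tau$, the target record has law $\pi_\tau$, and the source coordinates are independent $\text{Bernoulli}(q(\tau v_j))$, where $q(z)=p(z)/\lambda$.

**The source.** Let $h_1=\log q$ and $h_0=\log(1-q)$, both analytic near zero. Uniformly over $x\in\{0,1\}^d$ and complex $|\tau|\le2T$, the source log likelihood is
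$$\sum_jh_{x_j}(\tau v_j)=\sum_jh_{x_j}(0)+S\tau-\tfrac12J\tau^2+O(\epsilon_d),$$
where $S=\sum_jv_jh'_{x_j}(0)$ and $J=-\frac1d\sum_jh''_{x_j}(0)$.

The Fisher information of $\text{Bernoulli}(q(z))$ at zero is $q'(0)^2/(q(0)(1-q(0)))=I$. Thus $\mathbb E[S\mid\tau]=I\tau+o(1)$ and $\mathbb E[J\mid\tau]=I+o(1)$. By Hoeffding's inequality and the Gaussian tail of $\tau$, we have $|S|\le IT/2$ and $|J-I|\le\eta$ outside an event of probability $Ce^{-cT^2}$.

For such a record, put $D=J+\eta\in[I,\theta']$ and $\tau_0=S/D\in[-T/2,T/2]$. The posterior density of $\tau$ on $[-T,T]$ is proportional to a function
$$F(\tau)=\exp\big(-\tfrac D2(\tau-\tau_0)^2+O(\epsilon_d)\big)$$
that is analytic on $|\tau|\le2T$. In particular, $\int_{-T}^TF\ge c$.

Move the integral $\int_{-T}^Te^{i\omega\tau}F(\tau)\,d\tau$ to the other three sides of the rectangle of height $\omega/D\le T$. At $\tau=r+iw$, the integrand has modulus at most
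$$2\exp\big(-\tfrac D2(r-\tau_0)^2+\tfrac D2w^2-\omega w\big).$$
The top side contributes $O(e^{-\omega^2/(2D)})$. On the vertical sides $Dw^2/2-\omega w\le0$, so they contribute $O(Te^{-DT^2/8})$. The posterior mean of $e^{i\omega\tau}$ is therefore $O(e^{-\omega^2/(2\theta')})$. Squaring and adding the exceptional probability proves (4).

**The target.** Write $W=W(\widetilde X^t)$. Given $\tau$, this is a sum of independent terms of size $O(d^{-1/2})$, with mean $\tau+O(\epsilon_d)$ and variance $1+O(\epsilon_d)$. Hence $P(|W|>r)\le Ce^{-cr^2}$. By the Berry–Esseen theorem, the law of $W$ is within Kolmogorov distance $O(\epsilon_d)$ of $\mathcal N(0,1+1/\eta)$.

The posterior of $\tau$ given $\widetilde X^t$ is exactly $\mathcal N(W/A,1/A)$ conditioned on $[-T,T]$. When $|W|\le T/2$, the conditioning changes this law by $O(e^{-cT^2})$ in total variation. Since $|v\cdot x|\le\sqrt d$, it follows that
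$$\mathbb E[e^{i\omega\tau}g(b'v\cdot\widetilde X^t)]=e^{-\omega^2/(2A)}\,\mathbb E[e^{i\omega W/A}g(u+U)]+O(d^{(k+1)/2}e^{-cT^2}),\tag{8}$$
where $U=b'v\cdot\widetilde X^t-u=bs_pW+O(d^{-1/2})$.

We have $\omega W/A=\zeta U+O(\zeta d^{-1/2})$. By (3), replacing $e^{i\omega W/A}$ with $e^{i\zeta U}$ changes the expectation on the right by $O(d^{1/40-1/2})$.

For $N\sim\mathcal N(0,\sigma^2)$, the geometric mean of the Kolmogorov bound and the tail bound gives
$$|P(U\ge r)-P(N\ge r)|\le C\epsilon_d^{1/2}e^{-cr^2}.$$
The function $r\mapsto g(u+r)e^{i\zeta r}$ has variation at most $Cd^{1/40}(1+r_0)^{k+2}$ on $[-r_0,r_0]$, again by (3). Integration by parts yields
$$\big|\mathbb E[e^{i\zeta U}g(u+U)]-G_\sigma g(u,\zeta)\big|\le Cd^{1/40-7/40}=o(d^{-1/8}).$$
Substituting into (8) and using $A\ge1$ proves (5). ∎

## Appendix B. From the Oscillation to a Lower Bound

This appendix proves Proposition 5.2. Let $y,y'$ be the labels that define $g$, and draw $(\tau,X)$ as in Lemma 5.1. Given $(\tau,X)$, the label equals $y$ with probability $\frac12$ under $P_0$ and with probability $\frac12(1+\cos(\omega\tau+\varphi))$ under $P_1$. Otherwise it equals $y'$. For each $b'$, (5) and (6) let us choose the phase $\varphi$ so that
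$$\mathbb E[\cos(\omega\tau+\varphi)\,g(b'v\cdot\widetilde X^t)]\ge d^{-1/8}e^{-\omega^2/2}.\tag{9}$$

The two laws have the same covariate marginal. By (4), their labeled source laws satisfy
$$\chi^2(P_1^s\,\|\,P_0^s)=\mathbb E\big(\mathbb E[\cos(\omega\tau+\varphi)\mid\widetilde X^s]\big)^2\le Ce^{-\omega^2/\theta'}.$$
For $n\le ce^{\omega^2/\theta'}$, the two laws of the data are therefore within total variation $1/2$. By convexity of $\chi^2$, this remains true after mixing $P_0$ and $P_1$ with a common distribution. Le Cam's two-point bound then gives $\mathcal M_n\ge h^2/16$ whenever the two estimands are at distance at least $h$.

**Evaluation.** Take $\beta=bv$. By (9), the two target risks differ by at least $\frac12d^{-1/8}e^{-\omega^2/2}$, which proves the claim.

**Fitting.** We add a common component that places the minimizer at $b'v$. Under $P_{\rm base}$, choose $j$ uniformly, let $X$ be the $j$th standard basis vector, and draw $Y\sim w_j\nu_++(1-w_j)\nu_-$. The weights $w_j\in[0,1]$ are chosen below. Let
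$$\bar P_i=(1-\epsilon)P_{\rm base}+\epsilon P_i,\qquad\epsilon=d^{-k-2}.$$
Let $R_i$ be the objective under $\bar P_i$. We use the subgradient $\nabla R_i(\beta)=\mathbb E_{\bar P_i}[\ell'(\beta\cdot\widetilde X^t,Y)\widetilde X^t]+\kappa\beta$. Set
$$\delta_0=\frac{\epsilon\,d^{-1/8}e^{-\omega^2/2}}{2(b+1)},\qquad h=\delta_0\,d^{-k-2}.$$

*Step 1: choosing $b'$ away from kinks.* The function $\psi=\ell_+'+\ell_-'+\ell'(\cdot,y)+\ell'(\cdot,y')$ is nondecreasing. Let $Z=v\cdot\widetilde X^t$. Its law under $\bar P_i$ does not depend on $i$, $\varphi$ or the $w_j$. Define
$$\Omega(b')=\mathbb E\Big[|Z|\big(\psi(b'Z+2h\sqrt d)-\psi(b'Z-2h\sqrt d)\big)\Big].$$
Integrate over $b'\in[b,b+1/d]$, substituting $r=b'Z$ when $Z\neq0$. The integral of $\psi(r+2h\sqrt d)-\psi(r-2h\sqrt d)$ over an interval is at most $8h\sqrt d\sup|\psi|$, and $|\psi|\le Cd^{k/2}$ on the relevant range. Hence some $b'$ satisfies $\Omega(b')\le Chd^{(k+3)/2}$. Fix this $b'$, choose $\varphi$ as in (9), and put $\beta_0=b'v$.

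*Step 2: placing the minimizer.* The $j$th coordinate of $\nabla R_0(\beta_0)$ equals
$$\frac{(1-\epsilon)(1-\underline m)}d\big[w_j\ell_+'(\beta_{0j})+(1-w_j)\ell_-'(\beta_{0j})\big]+O(\epsilon d^{k/2})+O(\kappa d^{-1/2}).$$
The last two terms are $o(1/d)$ and do not depend on the weights. By (1), the bracket takes every value in $[-c_0,c_0]$ as $w_j$ varies. We can therefore choose the weights so that $\nabla R_0(\beta_0)=0$. Then $\beta_0$ minimizes $R_0$.

*Step 3: checking (2).* Both objectives are $(c/d)$-strongly convex on a ball of fixed radius around $\beta_0$. This comes from the penalty if $\kappa=1/d$, and from $P_{\rm base}$ if $\ell_\pm$ are strongly convex near zero. Moreover,
$$\|\nabla R_1(\beta_0)\|\le C\epsilon d^{(k+1)/2}=o(1/d).$$
So $R_1$ has a minimizer $\beta_1$ with $\|\beta_1-\beta_0\|=o(1)$, and both minimizers lie in $\mathbb B$. Convexity along rays extends the local quadratic growth to all of $\mathbb B$, with a constant $c'/d\ge d^{-2}$.

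*Step 4: separating the minimizers.* Let $\Gamma(\beta)=v\cdot\nabla R_1(\beta)$. Since $g(u)=u\Delta'_{y,y'}(u)$ and $\nabla R_0(\beta_0)=0$, (9) gives
$$\Gamma(\beta_0)=\frac\epsilon{2b'}\,\mathbb E_{P_0}[\cos(\omega\tau+\varphi)\,g(b'v\cdot\widetilde X^t)]\ge\delta_0.$$
Suppose that $\|\beta_1-\beta_0\|\le h$. Because $\beta_1$ is a minimizer, $\Gamma(\beta_1-hv)\le0$. The point $\beta_1-hv$ is within $2h$ of $\beta_0$, so the scores at these two points differ by at most $2h\sqrt d$. The conditional label law is always a mixture of $\nu_\pm$ and the point masses at $y,y'$. Monotonicity of $\ell'$ therefore gives
$$\delta_0\le\Gamma(\beta_0)-\Gamma(\beta_1-hv)\le\Omega(b')+2h=o(\delta_0),$$
a contradiction. Thus $\|\beta_1-\beta_0\|>h$, and $\mathcal M_n\ge h^2/16\ge d^{-K_0}e^{-\omega^2}$ with $K_0=4k+9$. ∎

## Appendix C. Frequency Content of Irregular Losses

This appendix proves Lemma 5.3.

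**(a)** Suppose that the conclusion fails, and fix any $M>0$. Then, for some $\sigma$ and all large $\zeta$, we have $|G_\sigma g(u,\zeta)|<e^{-M\zeta^2}$ for all $g\in\mathcal G$ and $|u|\le e^{M\zeta^2}$. We also have the trivial bound $|G_\sigma g(u,\zeta)|\le C(1+|u|)^{k+1}$, and $|G_\sigma g|$ is even in $\zeta$. Together these give
$$|G_\sigma g(u,\zeta)|\le C_M(1+|u|)^{k+2}e^{-M\zeta^2}\qquad\text{for all }g,u,\zeta.$$

By Fourier inversion and right-continuity, $z\mapsto g(u+z)e^{-z^2/(2\sigma^2)}$ extends to an entire function bounded by $C_M(1+|u|)^{k+2}e^{(\operatorname{Im}z)^2/(4M)}$. So $g$ is entire. At $z=iw$ the Gaussian factor is at least one, and hence
$$|g(u+iw)|\le C_M(1+|u|)^{k+2}e^{w^2/(4M)}.$$
Since $M$ is arbitrary, this is regularity in the evaluation case.

For fitting, $g(0)=0$, so $g(z)/z$ is entire. It obeys the same bound, by the maximum principle on the unit disk. Integrating along $0\to u\to u+iw$ extends $\Delta_{y,y'}$ to an entire function bounded by $C_M(1+|u|)^{k+3}e^{w^2/(2M)}$. So $\ell$ is regular in this case too.

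**(b)** Take $y=1$ and $y'=-1$. For the zero–one loss (with $\operatorname{sign}0=1$), the hinge loss and the quantile loss, $g$ is piecewise polynomial with a jump. For the Huber loss, $g$ is continuous and piecewise polynomial, and $g'$ has a jump. Set $r=0$ in the first three cases and $r=1$ in the last. Integration by parts gives
$$G_\sigma g(0,\zeta)=\zeta^{-r-1}\big(Q(\zeta)+o(1)\big),$$
where $Q(\zeta)=\sum_ja_je^{i\zeta x_j}$ is a nonempty finite sum with distinct real $x_j$ and nonzero $a_j$. The mean of $|Q|^2$ over an interval of length $C$ is $\sum_j|a_j|^2+O(1/C)$, uniformly in the position of the interval. This proves the claim for these losses.

For the probit loss,
$$g(z)=-\frac{z\,\Phi'(z)}{\Phi(z)\Phi(-z)}.$$
The entire function $\Phi$ has a zero. Otherwise, since $\Phi(z)+\Phi(-z)=1$, it would omit both $0$ and $1$, contradicting Picard's theorem. Its zeros are nonreal, simple and closed under conjugation. So $g$ has poles in the upper half-plane, and all of its poles are simple.

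In any horizontal strip, $\Phi(-z)\sim\Phi'(z)/z$ uniformly as $\operatorname{Re}z\to+\infty$, and $g$ is odd. Hence $g$ has finitely many poles in the strip and grows polynomially at its ends. Let $w_0>0$ be the height of the lowest poles in the upper half-plane. Moving the contour just above them gives
$$G_\sigma g(0,\zeta)=e^{-w_0\zeta}\big(Q(\zeta)+o(1)\big),$$
with $Q$ of the same form as before. The same averaging argument finishes the proof. ∎

## Appendix D. Analysis of the Correction

**Proof of Lemma 6.1.** Given $X$, the masked coordinates are independent, so conditional means factor. If $l\ge1$, the special factor is bounded by $\lambda_l$. Its conditional mean is $(1-m_l^t)X_le^{i\gamma_lX_l}$, which is the corresponding factor of $H(X)$ and has modulus at most one.

For any other coordinate, put $f=e^{i\gamma_jX_j}$. Since $\phi_j(1,z)=1$, the conditional mean of the $j$th factor is
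$$F_j(z)=1-(1-m^s_j)\big(1-\phi_j(f,z)\big).$$
At $z=0$ this equals $1-(1-m^t_j)(1-f)$, the corresponding factor of $H(X)$. Also, for real $r$,
$$|\phi_j(e^{ir},0)|^2=1+2\lambda_j(\lambda_j-1)(1-\cos r)\le e^{\lambda^2r^2}.$$
This proves (a).

For (b), if $\lambda_j\le1$ or $f=1$, then $\phi_j$ and $F_j$ are constant in $z$ and bounded by one. Otherwise we use the fact that a number $f\ne1$ lies in the closed unit disk exactly when $\operatorname{Re}\frac2{1-f}\ge1$. With $w=2/(1-f)$,
$$\frac2{1-\phi_j}=\frac{w+(\lambda_j-1)z}{\lambda_j},\qquad\frac2{1-F_j}=\frac{w+(\lambda_j-1)z}{1-m_j^t}.$$
The first identity shows that $|\phi_j|\le1$ on $\operatorname{Re}z=1$. The second shows that $F_j$ is analytic and bounded by one on $\operatorname{Re}z\ge-m_j^t/(\lambda_j-1)$. The odds ratio of coordinate $j$ is $\theta_j=m^t_j/(\lambda_jm^s_j)\ge\theta$, and
$$\frac{m_j^t}{\lambda_j-1}=\frac{\theta_j}{1-\theta_j}\ge a.$$
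Thus $F(z)=\mathbb E[\Pi_{l,\gamma}(z;\widetilde X^s)\mid X]$ is analytic and bounded by one on $\operatorname{Re}z\ge-a$.

On $z=1+ir$ we have $z(2-z)=1+r^2$, which gives the bound on $|\mathcal K^L_{l,\gamma}|$. In the conditional mean of $\mathcal K^L_{l,\gamma}$, move the contour to $\operatorname{Re}z=-a$. The residue at zero is $F(0)=H(X)$. The remaining integral has modulus at most
$$\frac1\pi\int_{\mathbb R}\frac{e^{-aL}}{a^2+r^2}\,dr=\frac{e^{-aL}}a.\qquad∎$$

**Proof of Proposition 6.2.** Let $q_j^e=P(\widetilde X^e_j\ne0)$, so that $q^t_j=\lambda_jq^s_j$. By Hoeffding's inequality, all the frequencies in Step 1 are within $\varepsilon$ of their means with probability at least $1-\delta/2$. Condition on the data of Step 1, within this event. Then
$$\widehat\lambda_j\le\lambda_j,\qquad q^t_j-\widehat\lambda_jq^s_j\le4\lambda\varepsilon.$$

Consider a surrogate target with reporting probabilities $\widehat\lambda_j(1-m^s_j)$. It has at least as much missingness as the true target, so its rates are admissible. Coupling the masks shows that its labeled law is within total variation $\sum_j(q_j^t-\widehat\lambda_jq_j^s)\le4\lambda d\varepsilon$ of the true one. Since $|\Psi|\le V$, the mean $E^\circ$ of $\Psi$ under the surrogate is within $8\lambda Vd\varepsilon$ of the estimand. It remains to estimate $E^\circ$.

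The masks are independent of $(X,Y)$, so Lemma 6.1 applies to the surrogate conditionally on $(X,Y)$. Part (b) now follows from Lemma 6.1(a) and Hoeffding's inequality.

For (a), Lemma 6.1(b) and Hoeffding's inequality give, with probability at least $1-\delta/2$,
$$|\widehat E_L-E^\circ|\le s_L+Ve^{-aL}/a\qquad\text{for all }L\le\lceil\log n\rceil.$$
Let $L^*$ be the least integer $L\ge0$ with $Ve^{-aL}/a\le s_L$. Either $L^*=0$, or $e^{L^*-1}\le(a^{-1}\sqrt{n/\iota})^{1-\theta}$, because $1/(1+a)=1-\theta$. Since $a\ge\theta$, in both cases
$$s_{L^*}\le C\lambda V\big(\sqrt{\iota/n}+\theta^{-1}(\iota/n)^{\theta/2}\big).$$

If $L^*\le\lceil\log n\rceil$, then $|\widehat E_L-E^\circ|\le2s_L$ for every $L\ge L^*$ in the range, so $L^*$ passes the test in Step 3. The selected index is thus at most $L^*$, and its error is at most $6s_{L^*}$. Otherwise $s_{L^*}\ge V$, and clipping bounds the error by $2s_{L^*}$. ∎

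## Appendix E. Upper Bounds for Evaluation and Fitting

This appendix proves Theorem 6.3. The general bound is trivial when $\theta=0$, so for it we assume $\theta>0$. All scores lie in $[-r_0,r_0]$, where $r_0=B\sqrt d$. We use total failure probability $O(1/n)$ and keep all estimates in their a priori ranges, so the bounds below also hold in mean square.

**Evaluation with a general loss.** List the values of $\beta\cdot x$ on $\{0,1\}^d$ as $u_0<u_1<\cdots$. Then
$$\ell(\beta\cdot x,y)=\ell(u_0,y)+\sum_{j\ge1}\big(\ell(u_j,y)-\ell(u_{j-1},y)\big)\mathbf 1\{\beta\cdot x\ge u_j\}.$$
Every halfspace of $\{0,1\}^d$ can be written with integer weights and threshold of size $2^{O(d\log(2d))}$ (Muroga et al., 1961). Its indicator is therefore the indicator of an arc in $\mathbb Z/N\mathbb Z$, evaluated at an integer linear form in $x$, with $\log N=O(d\log(2d))$. The discrete Fourier coefficients of an arc have $\ell_1$ norm $O(\log N)$. So (7) holds with $V\le Cd^{k/2+1}\log(2d)$, and Proposition 6.2(a) gives the claim.

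**Risk differences with a general convex loss.** Multiply $\ell(\cdot,y)$ by a smooth cutoff that equals one on $[-r_0,r_0]$ and vanishes outside $[-r_0-1,r_0+1]$. The derivative of the product has bounded variation. Hence, on $[-r_0,r_0]$,
$$\ell(u,y)=\int c_y(\omega)e^{i\omega u}\,d\omega,\qquad|c_y(\omega)|\le\frac{Cd^{(k+1)/2}}{1+\omega^2}.$$
For $|\omega|\le n$, use the identity
$$e^{i\omega\beta\cdot x}-e^{i\omega\beta'\cdot x}=i\omega\sum_{l=1}^d(\beta_l-\beta_l')\int_0^1x_l\,e^{i\omega(r\beta+(1-r)\beta')\cdot x}\,dr.\tag{10}$$
For $|\omega|>n$, keep the two exponentials separate. This writes $\ell(\beta\cdot x,y)-\ell(\beta'\cdot x,y)$ in the form (7), with
$$V\le Cd^{k/2+1}(\log n)\big(\|\beta-\beta'\|+1/n\big).$$

Let $\mathcal N\subset\mathbb B$ be an $n^{-2}$-net with $\log|\mathcal N|\le Cd\log n$. The penalty is known, so Proposition 6.2(a) and a union bound give estimates $\widehat D$ satisfying
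$$\big|\widehat D(\beta,\beta')-R(\beta)+R(\beta')\big|\le\varepsilon_n\big(\|\beta-\beta'\|+1/n\big)\qquad(\beta,\beta'\in\mathcal N).\tag{11}$$
Here $\varepsilon_n=C(d\log n)^{K'}n^{-\theta/2}$, and $K'$ depends only on $k$.

**Regular losses.** Fix $y_0$ and write $\ell(u,y)=\ell(u,y_0)+\Delta_{y,y_0}(u)$. Estimate the first term by averaging over the target sample. Its values are bounded by $Cd^{k/2}$ and its increments by $Cd^{(k+1)/2}\|\beta-\beta'\|$, so Hoeffding's inequality applies. An oracle with target labels can treat the whole loss in this way.

For the second term, let $M=\lambda^2B^2$ and $r_1=r_0+\log n$. Let $\chi$ be the indicator of $[-r_1,r_1]$ convolved with the $\mathcal N(0,4M)$ density. Then $\chi$ is entire, $|1-\chi|\le Cn^{-2}$ on $[-r_0,r_0]$, and $|\chi(u+iw)|\le e^{w^2/(8M)}\chi(u)$. Definition 2 with $\epsilon=1/(8M)$ gives
$$\int|(\chi\Delta_{y,y_0})(u+iw)|\,du\le C(1+r_1)^{k'+1}e^{w^2/(4M)}.$$
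Shifting the Fourier contour by $2M|\omega|$ bounds the Fourier transform of $\chi\Delta_{y,y_0}$ by $C(1+r_1)^{k'+1}e^{-M\omega^2}$.

This bound remains integrable after multiplication by $(1+|\omega|)e^{\lambda^2B^2\omega^2/2}$. So Proposition 6.2(b) applies to $(\chi\Delta_{y,y_0})(\beta\cdot x)$ and, through (10), to its increments. Inserting $\chi$ changes the risk by only $O(d^{k/2}n^{-2})$. This proves the evaluation bound, and it gives (11) with $\varepsilon_n=C(d\log n)^{K'}n^{-1/2}$, where $K'$ depends only on $k$ and $k'$.

**From risk differences to coefficients.** Define
$$\widehat\beta\in\arg\min_{\beta\in\mathcal N}\ \max_{\beta'\in\mathcal N}\ \frac{\widehat D(\beta,\beta')}{\|\beta-\beta'\|+1/n}.$$
By (11), the inner maximum is at most $\varepsilon_n$ at the minimizer of $R$ over $\mathcal N$. Therefore
$$R(\widehat\beta)-R(\beta')\le2\varepsilon_n\big(\|\widehat\beta-\beta'\|+1/n\big)\qquad\text{for all }\beta'\in\mathcal N.$$
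Take $\beta'$ nearest to $\beta_*^t$. Then $R(\beta')-R(\beta_*^t)\le Cd^{(k+1)/2}n^{-2}\le\varepsilon_n/n$, and (2) gives
$$\tfrac\mu2\|\widehat\beta-\beta^t_*\|^2\le2\varepsilon_n\|\widehat\beta-\beta^t_*\|+5\varepsilon_n/n.$$
Since $1/n\le\varepsilon_n$ and $\mu\le1$, we obtain $\|\widehat\beta-\beta^t_*\|\le C\varepsilon_n/\mu$. ∎

## Appendix F. Proofs of the Main Theorems

**Proof of Theorem 4.1.** Theorem 6.3 gives $\alpha^*\ge\theta$ for every loss and $\alpha^*=1$ for regular losses. Suppose that $\ell$ is irregular and that Definition 1 holds for some $\alpha>\theta$ and some $K$. Fix $\theta'\in(\theta,\alpha)$, and take $M$ from Lemma 5.3(a). The constants $M,c_1,c_2,K$ and $K_0$ do not depend on $b$.

For a fixed $b$, take the triples $(g,u,\zeta)$ given by Lemma 5.3(a) with $\sigma=c_1b$, and set
$$d=\big\lceil e^{40(k+2)M\zeta^2}\big\rceil,\qquad n=\big\lfloor c\,e^{(c_2b\zeta)^2/\theta'}\big\rfloor.$$
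Conditions (3) and (6) hold for large $\zeta$. Comparing Proposition 5.2 with Definition 1 at $B=2b$ gives
$$n^{\alpha-\theta'}\le C\,d^{K_0+3K}.$$
But $\log d/\log n\to40(k+2)M\theta'/(c_2b)^2$ as $\zeta\to\infty$. For large enough $b$, this limit is less than $(\alpha-\theta')/(K_0+3K)$, a contradiction. ∎

**Proof of Theorem 4.2.** The upper bounds follow from Theorem 6.3. For the lower bounds, fix $\theta'>\theta$ and $b=B/2$. Define $\zeta_0$ by $n=ce^{(c_2b\zeta_0)^2/\theta'}$. Take $\zeta\in[\zeta_0,\zeta_0+C]$ from Lemma 5.3(b), and take $u=0$.

Since $\zeta\asymp\sqrt{\log n}$, the assumptions on $d$ imply (3) and (6) for all large $n$. Proposition 5.2 gives
$$\mathcal M_n\ge d^{-K_0}e^{-\omega^2}=n^{-\theta'+o(1)}.$$
This holds for every $\theta'>\theta$, which proves the rate.

It remains to check (1). For the probit and hinge losses, let $\nu_\pm$ be the point masses at $\pm1$. For the quantile and Huber losses, mix these point masses with a small multiple of the uniform law on $[-1,1]$. In every case except the hinge loss, $\ell_\pm$ are strongly convex near zero, so $\kappa=0$ is allowed. ∎
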